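# The Location-Shift Assumption in Proximal Logistic Regression: Stability for a Scalar Confounder, Generic Breakdown in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage logistic regression recovers a causal log-odds ratio from a pair of negative controls when the unmeasured confounder follows a location-shift model with a single error distribution. We ask what remains if the error distributions of the two treatment arms may differ, by at most $\eta$ in total variation within every stratum of the outcome and its proxy. Treatment and outcome are binary, and the outcome proxy is categorical and has no direct effect on the outcome. The data are taken to satisfy the original model exactly, with relevant proxies and an error density.

For a scalar confounder, the identified set has diameter $O(\eta)$. When the proxy is binary and the two error distributions are unrestricted, we give this set in closed form. For a confounder of dimension $V\ge2$ and almost all loadings, the identified set is the whole real line for every $\eta>0$, however many levels the proxy has.

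We also study two remedies. (i) With normal errors and almost all loadings, $V(V+1)/2+1$ levels are necessary and sufficient for identification, compared with $V+1$ in the original model. (ii) With unrestricted errors, a known distribution of the proxy given the confounder, and Gaussian random loadings, the threshold for a bounded identified set is $\exp\{(1+o(1))V/(2e)\}$ levels.

## 1 Introduction

In an observational study, the factors that drive both treatment and outcome are often recorded only through imperfect proxies. Disease severity in intensive care, for example, is seen through a few laboratory values. Proximal causal inference uses a treatment proxy $Z$ and an outcome proxy $W$ to correct for such a hidden confounder $U$. Miao et al. (2018) and Tchetgen Tchetgen et al. (2024) obtain nonparametric identification under conditions that ask the proxies to be as rich as $U$ [1,2]. A categorical proxy of a continuous confounder does not meet this standard.

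Liu et al. (2024) showed that two logistic regressions can nevertheless identify the causal log-odds ratio [3]. Their method handles a continuous confounder of dimension $V$ with an outcome proxy that has only $V+1$ levels. It assumes that, among subjects in the reference categories of the outcome and its proxy, $U$ is a function of treatment and $Z$ plus an independent error. The error distribution is arbitrary, but it must be the same for treated and untreated subjects. An assumption of the same kind is used for log links in later work [4]. Selection into treatment can change the shape of a confounder's distribution as well as its location, so one would like to know how much depends on exact equality.

Several lines of work give bounds when identification fails. Ghassami et al. (2023) bound causal effects with proxies without requiring completeness [5]. Cressie and Holland (1983) and Holland (1990) express the observable probabilities of item response models as moments of a latent measure [6,7]. Davezies et al. (2021) and Dobronyi et al. (2021) use such moment problems to obtain sharp bounds in logit panels, where a scalar latent effect has the same coefficient in every period [8,9]. Botosaru et al. (2024) give a general computational method for identified sets [10]. To our knowledge, no earlier work determines when the model of Liu et al., with its unequal and unknown loadings, withstands a departure from the location shift.

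In this paper, we answer that question for departures between treatment arms, with a binary treatment and outcome and no direct effect of $W$ on the outcome. At data that fit the original model, an explicit condition on the loadings separates three cases: the effect stays identified, it is determined up to an error of the order of the departure, or nothing can be learned about it. The last case never occurs for a scalar confounder. It occurs for almost all loadings in two or more dimensions.

The next section treats binary proxies, then polytomous proxies, and then two further assumptions that can restore information. Section 3 relates the results to the examples of Liu et al. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and Causal Structure

We observe independent copies of $(Y,A,Z,W)$. The outcome $Y$ and treatment $A$ are binary, $0<\Pr(A=1)<1$, and $W\in\{0,\dots,K\}$. The confounder $U$ has known dimension $V$, and measured covariates are suppressed. The structural model is

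$$\Pr(Y=y,W=k\mid A=t,Z,U)\propto\exp\{y\theta_t+\gamma_k+(\alpha_k+y\beta_u)'U\},\qquad \theta_t=\beta_0+\beta_at, \tag{1}$$

with $\gamma_0=0$ and $\alpha_0=0$. We call $\alpha_k$ and $\beta_u$ the *loadings*. Under exchangeability given $U$, the parameter $\beta_a$ is the causal log-odds ratio conditional on $U$.

Liu et al. also allow terms $\beta_{wk}I(W=k)$ in the outcome model. We omit them. If $\beta_a\beta_{wk}\ne0$, then $W$ depends on $A$ given $U$ in their model, and so is not a negative control. The omission strengthens our impossibility results, but our upper bounds rely on it.

We let the error distribution depend on the arm:

$$U\mid A=t,Z=z,Y=0,W=0\ \sim\ m(t,z)+\epsilon_t,\qquad \epsilon_t\sim\mu_t. \tag{2}$$

The errors need not be centred. Write

$$x_{yk}=\alpha_k+y\beta_u,\qquad \kappa_t(x)=\log E[e^{x'\epsilon_t}],\qquad p_{yk}(t,z)=\Pr(Y=y,W=k\mid A=t,Z=z).$$

As in [3,7], Bayes' rule gives

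$$\log\frac{p_{yk}(t,z)}{p_{00}(t,z)}=y\theta_t+\gamma_k+x_{yk}'m(t,z)+\kappa_t(x_{yk}). \tag{3}$$

In the stratum $(Y,W)=(y,k)$, the residual $U-m(t,z)$ has the tilted law

$$\mu_t^{yk}(du)=\exp\{x_{yk}'u-\kappa_t(x_{yk})\}\,\mu_t(du).$$

For $0\le\eta\le1$, let $\mathcal M(\eta)$ be the model given by (1), (2) and

$$\max_{y,k}\ \mathrm{TV}(\mu_0^{yk},\mu_1^{yk})\le\eta, \tag{4}$$

where $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. All coefficients, the function $m$ and both error laws are unknown. Thus $\mathcal M(0)$ imposes the assumption of Liu et al., while $\mathcal M(1)$ leaves the two error laws unrelated. Condition (4) covers every stratum, so a departure cannot be hidden in a tail that is rare in the reference stratum and common elsewhere.

The identified set $\mathcal I(\eta)$ consists of the values of $\beta_a$ among members of $\mathcal M(\eta)$ that reproduce the law of $(Y,A,Z,W)$. We use two assumptions on the true distribution.

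**Assumption 1 (relevance).** The vectors $\alpha_0,\dots,\alpha_K$ are distinct and span $\mathbb R^V$. Given $A=0$, the vector $m(0,Z)$ is not concentrated on an affine hyperplane.

**Assumption 2 (the original model is true).** $\mu_0=\mu_1=\mu$, and $\mu$ has a Lebesgue density.

Under these assumptions $\mathcal I(0)=\{\beta_a\}$, which is the identification result of Liu et al.

### 2.2 Binary $W$

Let $K=V=1$. An affine change of $U$ gives $\alpha_1=1$ and $\gamma_1=0$ without affecting $\beta_a$. The outcome loading then becomes the ratio $\rho=\beta_u/\alpha_1$, which is the second-stage coefficient of Liu et al.

Let $c(t,z)$ be the log-odds ratio between $Y$ and $W$ given $(A,Z)=(t,z)$. We suppose that it is positive. This holds, after relabelling $W$ if necessary, whenever both loadings are nonzero and $U$ is conditionally nondegenerate. For $j=0,1$ define

$$L_j(\rho;t,z)=\operatorname{logit}\Pr(Y=1\mid t,z,W=j)-\rho\operatorname{logit}\Pr(W=1\mid t,z,Y=j).$$

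Note that $L_1-L_0=(1-\rho)c(t,z)$.

**Result 1.**

(a) *Suppose that the true law lies in $\mathcal M(1)$, satisfies Assumption 1 and has $\rho\neq1$. Then $c_t=c(t,z)$ and $\theta_t^*=\{L_0(\rho;t,z)+L_1(\rho;t,z)\}/2$ do not depend on $z$, and $\mathcal I(1)$ is the open interval with endpoints*

$$\theta_1^*-\theta_0^*\ \pm\ |1-\rho|\,\frac{c_0+c_1}{2}.$$

*Under Assumption 2, $c_0=c_1=c$ and the endpoints are $\beta_a\pm|1-\rho|c$.*

(b) *Let $Z$ take finitely many values, and drop (2) altogether. A triple $(\tilde\beta_0,\tilde\beta_a,\tilde\rho)$ is compatible with the data if and only if $\tilde\rho>0$ and, in every cell $(t,z)$, the number $\tilde\beta_0+\tilde\beta_at$ lies strictly between $L_0(\tilde\rho;t,z)$ and $L_1(\tilde\rho;t,z)$. For $\tilde\rho=1$ it must instead equal their common value.*

(c) *In the setting of (b), suppose that Assumptions 1 and 2 hold. Let $R_t$ be the range over $z$ of $\operatorname{logit}\Pr(W=1\mid t,z,Y=0)$. The set of compatible $\tilde\beta_a$ is bounded if $\max(R_0,R_1)>c$, and unbounded if $\max(R_0,R_1)<c$.*

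Part (c) compares two features of the first-stage regression. With no model for $U$, the effect is bounded when $Z$ moves the log-odds of $W$ by more than $Y$ does.

Part (a) suggests a small change to the two-stage procedure:

1. Fit a logistic regression of $W$ on a chosen function of $(A,Z)$, together with $Y$ and $AY$. Let $\hat c_t$ be the coefficient of $Y$ in arm $t$.
2. Let $\hat S$ be the fitted linear predictor evaluated at $Y=1/2$.
3. Fit the logistic regression $Y\sim A+\hat S+(W-1/2)+A(W-1/2)$. Let $\hat\rho$ be the coefficient of $\hat S$.
4. Estimate the endpoints by the coefficient of $A$ plus or minus $|1-\hat\rho|(\hat c_0+\hat c_1)/2$.

### 2.3 Polytomous $W$ and Multidimensional $U$

We now allow any $K$ and $V$. The following is our main result.

**Result 2.** *Under Assumptions 1 and 2, exactly one of the following cases holds.*

(i) *If $\beta_u=\alpha_l-\alpha_k$ for some $k,l$, possibly equal, then $\mathcal I(\eta)=\{\beta_a\}$ for all $\eta$.*

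(ii) *If (i) fails but $\beta_u=\rho(\alpha_l-\alpha_k)$ for some $k,l$ and $\rho>0$, there are constants $C_1,C_2>0$, depending on the true law, such that for all $\eta\in[0,1]$,*

$$[\beta_a-C_1\eta,\ \beta_a+C_1\eta]\ \subseteq\ \mathcal I(\eta)\ \subseteq\ [\beta_a-C_2\eta,\ \beta_a+C_2\eta].$$

*Moreover, every element of $\mathcal I(1)$ is within $|1-\rho|c$ of $\beta_a$. Here $c$ is the log-odds ratio between $Y$ and $I(W=l)$ given $A$, $Z$ and $W\in\{k,l\}$.*

(iii) *Otherwise, $\mathcal I(\eta)=\mathbb R$ for every $\eta>0$. Each value is attained by a model that has the true loadings and whose errors are finite mixtures of normal distributions.*

When $V=1$, only (i) and (ii) can occur. When $V\ge2$, case (iii) holds unless $\beta_u$ lies on one of finitely many lines, whatever the value of $K$. The loadings are identified up to an invertible linear map (Lemma 1), so the observed law determines which case applies.

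Case (iii) constrains every method of inference. A confidence set with 95% coverage over $\mathcal M(\eta)$ must contain each real number with probability at least $0.95$ under the true law. By Fubini's theorem, its expected length is infinite at every sample size.

The construction behind (iii) uses a direction of $U$ that does not affect $Y$. This direction can place the levels of $W$ in nearly disjoint regions. The regions can then be reweighted in the treated arm while the distribution within each stratum hardly changes. The reweighting conceals a shift of $U$ in a direction that does affect $Y$. With a scalar confounder, separating the levels in this way would produce a large, and observable, association between $Y$ and $W$.

### 2.4 Normal Errors

One response to Result 2 is to assume that the errors are normal, with positive definite covariance matrices that may differ between arms. Let $\mathcal I_N(\eta)$ be the identified set in this submodel of $\mathcal M(\eta)$. Let $\Pi$ be the orthogonal projection onto $\beta_u^\perp$.

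**Result 3.** *Suppose that Assumptions 1 and 2 hold, $\mu$ is normal, $\beta_u\ne0$ and $\eta>0$. If some polynomial $q$ of degree at most two satisfies*

$$\beta_u'\alpha_k=q(\Pi\alpha_k)\qquad\text{for all }k, \tag{5}$$

*then $\mathcal I_N(\eta)=\mathbb R$. Otherwise $\mathcal I_N(\eta)=\{\beta_a\}$. For Lebesgue-almost all loadings, $\beta_a$ is identified if and only if $K\ge V(V+1)/2$.*

The linear requirement $K\ge V$ of Liu et al. therefore becomes quadratic, even with a parametric error law.

### 2.5 A Calibrated Outcome Proxy

A second response is to use a proxy whose distribution given $U$ is known, for instance from a validation study. Let $\mathcal I_C$ be the identified set in $\mathcal M(1)$ when all $\alpha_k$ and $\gamma_k$ are fixed at their true values. Define

$$\mathcal C=\bigcup_{k=0}^K\Big\{\sum_{l\ne k}\lambda_l(\alpha_l-\alpha_k):\lambda_l\ge0\Big\}.$$

This is the set of directions that point from some $\alpha_k$ into the convex hull of $\alpha_0,\dots,\alpha_K$.

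**Result 4.** *Suppose that Assumptions 1 and 2 hold.*

(a) *Suppose that every $\alpha_k$ on the boundary of the convex hull is a vertex, as is true for almost all loadings. Then $\mathcal I_C$ is bounded if both $\beta_u$ and $-\beta_u$ belong to $\mathcal C$. Otherwise $\mathcal I_C=\mathbb R$.*

(b) *Let $\alpha_k=\xi_k-\xi_0$, where $\xi_0,\dots,\xi_K$ are independent $N(0,I_V)$, and let $\beta_u\neq0$ be nonrandom. Let $V\to\infty$ with $K\ge V$ and $(\log K)/V\to g\in[0,\infty)$. With probability tending to one, $\mathcal I_C=\mathbb R$ if $g<1/(2e)$, and $\mathcal I_C$ is bounded if $g>1/(2e)$.*

A proxy with $V+2$ levels gives finite bounds if one loading lies in the interior of the hull of the others. With Gaussian random loadings, exponentially many levels are needed.

## 3 Application: The Examples of Liu et al.

The simulation study in [3] uses a proxy loading of $0.5$, an outcome loading of $-0.7$, $\beta_a=1.2$, and logistic errors with scale $0.3$. We keep these values, take a binary treatment, and remove the direct $W$–$Y$ term. The cumulant generating function is $\kappa(s)=\log\{0.3\pi s/\sin(0.3\pi s)\}$ for $|s|<10/3$. After relabelling $W$,

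$$\rho=1.4,\qquad c=\kappa(0.5)+\kappa(0.7)-\kappa(0.2)\approx0.105.$$

Result 1 gives $\mathcal I(1)\approx(1.158,\,1.242)$. In this design, little is lost by allowing arbitrary differences between the two error laws.

Their analysis of right heart catheterization uses a four-level $W$, two treatment proxies and a scalar severity $U$. If our assumptions hold given the measured covariates, each of the six pairs of levels supplies a bound through Result 2. Their rank condition would also permit a two-dimensional severity. For almost all loadings, that specification falls under case (iii). Normal errors would restore identification for almost all loadings, since $K=3=V(V+1)/2$. We have not reanalysed the data.

## 4 Discussion

The identification argument of Liu et al. is algebraically the same in every dimension, but its sensitivity is not. For a scalar confounder, a small difference between the error laws leaves a proportionally small uncertainty about the effect. In higher dimensions and for almost all loadings, exact equality cannot be replaced by closeness in total variation, and adding levels to the proxy does not help.

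The measure of departure matters. A uniform bound on $|\log(d\mu_1/d\mu_0)|$ bounds the function $r$ in (A2) below, and so gives finite bounds in any dimension. Also, the models constructed for Result 2(iii) have large proxy intercepts, so that $U$ nearly determines $W$. Result 4 describes what happens at $\eta=1$ when these intercepts are known.

Some questions remain. In Result 2(ii) we determine the order in $\eta$, but we have exact endpoints only for a binary proxy with $\eta=1$. We have not treated polytomous outcomes or continuous treatments. Nor have we imposed conditional independence among components of $W$, which would further restrict the competing models.

## References

1. Miao W, Geng Z, Tchetgen Tchetgen EJ. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 2018;105:987–993.
2. Tchetgen Tchetgen EJ, Ying A, Cui Y, Shi X, Miao W. An introduction to proximal causal inference. *Statistical Science* 2024;39:375–390.
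3. Liu J, Park C, Li K, Tchetgen Tchetgen EJ. Regression-based proximal causal inference. arXiv:2402.00335.
4. Xu DA, Tchetgen Tchetgen EJ, Schisterman EF, Blackwell SC, Caniglia EC. Regression-based proximal reconciliation of conflicting trials with unmeasured effect modifiers. arXiv:2608.04202.
5. Ghassami A, Shpitser I, Tchetgen Tchetgen EJ. Partial identification of causal effects using proxy variables. arXiv:2304.04374.
6. Cressie N, Holland PW. Characterizing the manifest probabilities of latent trait models. *Psychometrika* 1983;48:129–141.
7. Holland PW. The Dutch identity: a new tool for the study of item response models. *Psychometrika* 1990;55:5–18.
8. Davezies L, D'Haultfœuille X, Laage L. Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.
9. Dobronyi C, Gu J, Kim K. Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.
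10. Botosaru I, Loh I, Muris C. An adversarial approach to identification. arXiv:2411.04239.
11. Karlin S, Studden WJ. *Tchebycheff Systems*. Interscience; 1966.
12. Rasch G. *Probabilistic Models for Some Intelligence and Attainment Tests*. Copenhagen; 1960.
13. Chamberlain G. Binary response models for panel data: identification and information. *Econometrica* 2010;78:159–168.
14. Bárány I, Füredi Z. On the shape of the convex hull of random points. *Probability Theory and Related Fields* 1988;77:231–240.
15. Dyer ME, Füredi Z, McDiarmid C. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms* 1992;3:91–106.
16. Donoho DL, Tanner J. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the AMS* 2009;22:1–53.

## A Appendix

### Appendix Outline

Section A.1 contains three lemmas, and Sections A.2–A.5 prove Results 1–4. A tilde marks the parameters of a competing model.

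Several ingredients are classical. Lemma 2 is a four-function Chebyshev moment problem [11]. Result 2(i) is Rasch's conditioning argument in another form [12]. The lower bound in Result 2(ii) uses linear independence in the manner of Chamberlain [13]. Thresholds for random points to be in convex position go back to Bárány and Füredi [14]. The facet-counting step in Section A.5 follows Dyer et al. [15], and the constant $2e$ also appears in the neighborliness thresholds of Donoho and Tanner [16].

### A.1 Preliminary Lemmas

Let $\nu$ be the law of $U$ in the reference stratum of a cell $(t,z)$. By (1) and Bayes' rule,

$$p_{yk}/p_{00}=e^{y\theta_t+\gamma_k}\int e^{x_{yk}'u}\,\nu(du).$$

Conversely, every probability measure $\nu$ for which these integrals are finite arises in this way. It suffices to take the law of $U$ given $(t,z)$ proportional to $\sum_{y,k}e^{y\theta_t+\gamma_k+x_{yk}'u}\nu(du)$. Keep the law of $(A,Z)$, and generate $W$ and the potential outcomes from (1) with independent noise. Exchangeability and the negative control conditions then hold. To construct a competing model, it is therefore enough to match (3).

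**Lemma 1.** *Let the true law lie in $\mathcal M(1)$ and satisfy Assumption 1. A member of $\mathcal M(1)$ has the same observed law if and only if, after an invertible linear change of its confounder, it has the true loadings, $\tilde m(t,z)=m(t,z)+d_t$ almost surely for some vectors $d_t$, and*

$$y\tilde\theta_t+\tilde\gamma_k+x_{yk}'d_t+\tilde\kappa_t(x_{yk})=y\theta_t+\gamma_k+\kappa_t(x_{yk})\quad\text{for all }t,y,k. \tag{A1}$$

*Here both models share the law of $(A,Z)$.*

**Proof.** Sufficiency follows from (3). For necessity, let $B$ have rows $\alpha_1',\dots,\alpha_K',\beta_u'$. Taking differences of (3) in $z$ gives, for $z,z^*$ outside a null set,

$$B\{m(t,z)-m(t,z^*)\}=\tilde B\{\tilde m(t,z)-\tilde m(t,z^*)\}.$$

By Assumption 1, $B$ has rank $V$ and its column space lies in that of $\tilde B$. Since $\tilde B$ has $V$ columns, $\tilde B=BL$ for an invertible $L$. Replace $\tilde U$ by $L\tilde U$, which preserves both (4) and normality. The display now shows that $\tilde m-m$ is constant in $z$, and (3) gives (A1). ∎

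Under Assumption 2, write $\kappa=\kappa_0=\kappa_1$, and put $\delta=\tilde\beta_a-\beta_a$, $d=d_1-d_0$ and $r=\tilde\kappa_1-\tilde\kappa_0$. Subtracting the two arms in (A1) gives

$$y\delta+x_{yk}'d+r(x_{yk})=0\quad\text{for all }y,k. \tag{A2}$$

**Lemma 2.** *Let $\rho>0$ with $\rho\ne1$, and let $\phi$ be a real function on $\{0,1,\rho,1+\rho\}$. Put*

$$c=\phi(1+\rho)-\phi(1)-\phi(\rho)+\phi(0),\qquad b=\phi(\rho)-\phi(0)-\rho\{\phi(1)-\phi(0)\},$$

*and suppose that $c>0$. There is a measure $\nu$ on $\mathbb R$ with $e^{\phi(s)}=\int e^{su}\nu(du)$ at all four points if and only if $b$ lies strictly between $0$ and $(\rho-1)c$.*

**Proof.** We have

$$b-(\rho-1)c=\rho\phi(\rho)+(1-\rho)\phi(1+\rho)-\phi(1).$$

For both $\rho<1$ and $\rho>1$, the condition on $b$ therefore says that $\phi$ lies strictly below the chord of its two neighbours at each of the two middle points. That is, $\phi$ is strictly convex. This is necessary by Hölder's inequality, since $c>0$ excludes a point mass.

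Conversely, let $\phi$ be strictly convex, and list the four points in increasing order. Let $\mathcal K\subset\mathbb R^4$ be the convex cone of moment vectors of finitely supported measures. A single weighted point mass matches $e^\phi$ at the two middle points. By strict convexity, it falls short at both outer points.

The vectors $(1,0,0,0)$ and $(0,0,0,1)$ are limits of moment vectors of weighted point masses as $u\to-\infty$ and $u\to\infty$, respectively. Hence $e^\phi$ lies in the closure of $\mathcal K$. Strict convexity is an open condition, so $e^\phi$ lies in the interior of that closure. By convexity, this is the interior of $\mathcal K$. ∎

**Lemma 3.** *Let $n_{yk}>0$, and choose $\ell_0,\ell_1$ with $e^{\ell_0}<n_{1k}/n_{0k}<e^{\ell_1}$ for all $k$. Suppose that, as $T\to\infty$, the numbers $h_T(k,j,i)$ tend to zero for $j\ne k$ and to finite positive limits for $j=k$. For large $T$, the system*

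$$\sum_{j=0}^K\sum_{i=0}^1w_{ji}\,h_T(k,j,i)\,e^{y\ell_i}=n_{yk}\qquad(y=0,1;\ k=0,\dots,K)$$

*has a unique solution. It is positive and converges to the solution of the limiting system.*

**Proof.** The limiting matrix is block diagonal, with an invertible $2\times2$ block for each $k$. Its solution is positive by the choice of $\ell_0$ and $\ell_1$. The claim follows from continuity of matrix inversion. ∎

### A.2 Binary $W$

We prove Result 1, starting with part (b).

**Proof of (b).** Since $c(t,z)>0$, a compatible model has a nonzero proxy loading, which we normalize to one. By convexity of the cumulant generating function, $\tilde\rho\le0$ would give $c(t,z)\le0$. Hence $\tilde\rho>0$.

In each cell, the law of $U$ in the reference stratum must have cumulant generating function

$$\phi(k+y\tilde\rho)=\log(p_{yk}/p_{00})-y\tilde\theta_t,\qquad y,k\in\{0,1\},$$

and there is no other constraint. For $\tilde\rho\ne1$, Lemma 2 applies with $b=L_0-\tilde\theta_t$. It gives the stated condition because $L_1=L_0+(1-\tilde\rho)c(t,z)$.

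For $\tilde\rho=1$, the two prescriptions for $\phi(1)$ agree exactly when $\tilde\theta_t=L_0$. A normal law with variance $c(t,z)$ and a suitable mean then fits.

**Proof of (a).** By (3),

$$L_0=\theta_t+\kappa_t(\rho)-\rho\kappa_t(1),\qquad c(t,z)=\kappa_t(1+\rho)-\kappa_t(1)-\kappa_t(\rho).$$

Neither depends on $z$. Lemma 1 gives $\tilde\rho=\rho$. The argument for (b), applied in one cell $(t,z_t)$ of each arm, shows that

$$|\tilde\theta_t-\theta_t^*|<|1-\rho|c_t/2.$$

Conversely, for any such $\tilde\theta_t$ it supplies a law $\nu_t$ that fits this cell. The translate of $\nu_t$ by $m(t,z)-m(t,z_t)$ fits the cell $(t,z)$, so (2) holds. The two arms can be chosen independently, and taking differences gives the interval. If $\kappa_0=\kappa_1$, then $\theta_1^*-\theta_0^*=\beta_a$.

**Proof of (c).** Put $S(t,z)=\operatorname{logit}\Pr(W=1\mid t,z,Y=0)$. Then

$$L_0(\tilde\rho;t,z)=L_0(\rho;t,z)+(\rho-\tilde\rho)S(t,z),$$

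and the first term on the right is constant in $z$. For $\tilde\rho\ne1$, part (b) shows that the admissible $\tilde\theta_t$ form an open interval of length

$$|1-\tilde\rho|c-|\rho-\tilde\rho|R_t$$

if this number is positive, and that there are none otherwise.

If some $R_t>c$, then $\tilde\rho$ is bounded, and hence so are $\tilde\theta_0$ and $\tilde\theta_1$. If both $R_t<c$, both lengths diverge as $\tilde\rho\to\infty$. ∎

### A.3 Polytomous $W$ and Multidimensional $U$

We prove Result 2. If $\beta_u=\rho(\alpha_l-\alpha_k)$, eliminating $d$ from (A2) gives

$$\delta=\rho\{r(\alpha_l)-r(\alpha_k)\}-\{r(\alpha_k+\beta_u)-r(\alpha_k)\}. \tag{A3}$$

**Case (i).** Take $\rho=1$ in (A3). Then $\delta=0$.

**Case (ii), upper bounds.** Let $\phi_t(s)=\tilde\kappa_t(\alpha_k+s(\alpha_l-\alpha_k))$. This function is convex and continuous on $[0,1+\rho]$, and smooth in the interior. By (3), its quantity $c$ in Lemma 2 is the observed log-odds ratio. This is positive because $\mu$ has a density.

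Let $b_t$ be the corresponding quantity $b$. Equation (A3) reads $\delta=b_0-b_1$, so Lemma 2 gives $|\delta|<|1-\rho|c$.

For the bound in $\eta$, we first show that the relevant strata overlap. Fix $s\in\{1,\rho\}$. Let $P_t=\tilde\mu_t^{0k}$. Let $Q_t=\tilde\mu_t^{0l}$ if $s=1$, and $Q_t=\tilde\mu_t^{1k}$ if $s=\rho$. With $\bar\rho=\max(\rho,1/\rho)$,

$$\begin{aligned}\phi_0(0)+\phi_0(s)-2\phi_0(s/2)&=\int_0^s\min(x,s-x)\,\phi_0''(x)\,dx\\&\le\bar\rho\int_0^{1+\rho}\min(x,1,\rho,1+\rho-x)\,\phi_0''(x)\,dx=\bar\rho c.\end{aligned}$$

The left side equals $-2\log\int\sqrt{dP_0\,dQ_0}$. The Cauchy–Schwarz inequality then gives

$$\omega:=\int\min(dP_0,dQ_0)\ \ge\ \frac12\Big(\int\sqrt{dP_0\,dQ_0}\Big)^2\ \ge\ \frac12e^{-\bar\rho c}=:\omega_0.$$

Let $f=dQ_0/dP_0$ and $\Delta_s=\{\phi_1(s)-\phi_1(0)\}-\{\phi_0(s)-\phi_0(0)\}$. The same exponential tilt takes $P_t$ to $Q_t$ in both arms, so $dQ_1/dP_1=e^{-\Delta_s}f$. Therefore

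$$e^{\Delta_s}=\frac{\int\min(1,f)\,dP_1}{\int\min(1,1/f)\,dQ_1}.$$

Both integrands take values in $[0,1]$, and both integrals equal $\omega$ when $(P_1,Q_1)$ is replaced by $(P_0,Q_0)$. By (4), each is within $\eta$ of $\omega$. For $\eta\le\omega_0/2$ we obtain

$$|\Delta_s|\le\log\frac{\omega+\eta}{\omega-\eta}\le\frac{4\eta}{\omega_0}.$$

Since $\delta=\rho\Delta_1-\Delta_\rho$, it follows that $|\delta|\le4(1+\rho)\eta/\omega_0$. For $\eta>\omega_0/2$, use $|\delta|<|1-\rho|c\le2|1-\rho|c\,\eta/\omega_0$.

**Case (ii), lower bound.** Because (i) fails, the $2(K+1)$ vectors $x_{yk}$ are distinct. Choose a ball $D$ with $\mu(D)>0$. The functions $e^{x_{yk}'u}$ are linearly independent in $L^2(\mu|_D)$, since a nontrivial combination of them vanishes only on a Lebesgue-null set. Inverting their Gram matrix gives a bounded function $\psi$, supported on $D$, with

$$\int\psi(u)e^{x_{yk}'u}\mu(du)=y\,e^{\kappa(x_{yk})}\quad\text{for all }y,k.$$

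For small $|s|$, set $\tilde\mu_0=\mu$ and $\tilde\mu_1=(1+s\psi)\mu$. The latter is a probability measure because $x_{00}=0$, and

$$\tilde\kappa_1(x_{yk})=\kappa(x_{yk})+y\log(1+s).$$

Thus (A1) holds with $\tilde\beta_a=\beta_a-\log(1+s)$, with $m$ and the other coefficients unchanged. In stratum $(y,k)$, the density ratio between the arms is $(1+s\psi)/(1+s)^y$. The left side of (4) is therefore $O(|s|)$, which gives the inner inclusion.

**Case (iii).** Here $\beta_u\neq0$, and $\Pi(\alpha_l-\alpha_k)\ne0$ for all $k\ne l$. We can therefore choose $v\perp\beta_u$ such that the numbers $s_k=\alpha_k'v$ are distinct. Note that $s_0=0$. Choose $u_0$ with $\beta_u'u_0=1$, and fix any $\delta\in\mathbb R$.

For $t=0,1$, apply Lemma 3 with

$$n^t_{yk}=\exp\{t\delta\,\alpha_k'u_0+\kappa(x_{yk})-|x_{yk}|^2/2\},\qquad h_T(k,j,i)=\exp\{-T(s_k-s_j)^2/2+\ell_i\,\alpha_k'u_0\}.$$

The ratios $n^t_{1k}/n^t_{0k}$ do not depend on $t$, so the same $\ell_0,\ell_1$ serve in both arms. For large $T$, let $w^t_{ji}>0$ be the solutions, and define

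$$\tilde\mu_t=\sum_{j,i}w^t_{ji}\,e^{-Ts_j^2/2}\,N(Ts_jv+\ell_iu_0,\ I_V).$$

Since $x_{yk}'(Ts_jv+\ell_iu_0)=Ts_js_k+\ell_i(\alpha_k'u_0+y)$, the linear system gives

$$\log\int e^{x_{yk}'u}\tilde\mu_t(du)=Ts_k^2/2+t\delta\,\alpha_k'u_0+\kappa(x_{yk}).$$

Taking $y=k=0$ shows that $\tilde\mu_t$ is a probability measure. Substitution then verifies (A1) with

$$\tilde\theta_t=\theta_t+t\delta,\qquad\tilde\gamma_k=\gamma_k-Ts_k^2/2,\qquad d_t=-t\delta u_0.$$

This model reproduces the observed law exactly and has causal effect $\beta_a+\delta$.

It remains to check (4). The tilted law $\tilde\mu_t^{yk}$ is a mixture of the laws $N(Ts_jv+\ell_iu_0+x_{yk},I_V)$, which are the same in both arms. The mixing weights are

$$w^t_{ji}\,h_T(k,j,i)\,e^{y\ell_i}/n^t_{yk}.$$

For $j\ne k$, these weights tend to zero. In the limiting system, the right side of block $k$ for $t=1$ is $e^{\delta\alpha_k'u_0}$ times that for $t=0$, and hence so is its solution. This factor cancels in the weights, so the weights with $j=k$ have the same limits in both arms. Every total variation distance in (4) therefore tends to zero, and the model belongs to $\mathcal M(\eta)$ for large $T$. ∎

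### A.4 Normal Errors

We prove Result 3.

**Proof.** Consider a competing model with normal errors, and absorb their means into $d_t$. Then $r(x)=x'\Delta x/2$ for a symmetric matrix $\Delta$, and (A2) becomes

$$\alpha_k'd+\tfrac12\alpha_k'\Delta\alpha_k=0,\qquad\delta+\beta_u'd+\alpha_k'\Delta\beta_u+\tfrac12\beta_u'\Delta\beta_u=0\qquad\text{for all }k.$$

Since $\alpha_0=0$ and the $\alpha_k$ span $\mathbb R^V$, these equations are equivalent to

$$\Delta\beta_u=0,\qquad\delta=-\beta_u'd,\qquad\alpha_k'd+\tfrac12\alpha_k'\Delta\alpha_k=0\ \text{ for all }k. \tag{A4}$$

The first equation says that $\Delta=\Pi\Delta\Pi$. Splitting $d$ into its components along and orthogonal to $\beta_u$ shows that (A4) has a solution with $\delta\ne0$ exactly when (5) holds. If (5) fails, then $\beta_a$ is identified.

If (5) holds, homogeneity gives a solution of (A4) for every $\delta$. We may take $\mu=N(0,\Sigma)$. Use centred normal errors with

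$$\tilde\Sigma_t=\Sigma+T\Pi+t\Delta,\qquad\tilde\gamma_k=\gamma_k-\tfrac T2|\Pi\alpha_k|^2,\qquad\tilde\theta_t=\theta_t+t\delta,\qquad d_t=td.$$

The covariance matrices are positive definite for large $T$, and (A1) holds. The tilted laws are $N(\tilde\Sigma_tx_{yk},\tilde\Sigma_t)$.

From $\tilde\Sigma_0\succeq T\Pi$ we get $\|\tilde\Sigma_0^{-1/2}\Pi\|\le T^{-1/2}$. After standardization by $\tilde\Sigma_0^{-1/2}$, the two tilted means differ by $O(T^{-1/2})$, and the two covariance matrices are $I_V$ and $I_V+O(T^{-1})$. Hence (4) holds for large $T$.

Finally, (5) forces $q(0)=0$. Polynomials on $\beta_u^\perp$ of degree at most two with $q(0)=0$ form a space of dimension $N=V(V+1)/2-1$. Consider the evaluation map from this space to $\mathbb R^K$ at $\Pi\alpha_1,\dots,\Pi\alpha_K$.

If $K\le N$, this map is onto for some choice of points. Its minors are polynomials in the points, so it is onto for almost every choice, and (5) holds. If $K>N$, its range is a proper subspace, which misses almost every vector $(\beta_u'\alpha_k)_{k=1}^K$. ∎

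### A.5 A Calibrated Outcome Proxy

We prove Result 4.

**Proof of (a).** The $\alpha_k$ are known and span $\mathbb R^V$, so the linear change in Lemma 1 is the identity. Since $\eta=1$, we may absorb $d_t$ into $\tilde\mu_t$.

Let $\mathcal D$ be the set of $\tau$ for which some probability measure has cumulant generating function $\kappa(x_{yk})-y\tau$ at every $x_{yk}$. By (A1),

$$\mathcal I_C=\{\beta_a+\tau_1-\tau_0:\tau_0,\tau_1\in\mathcal D\}.$$

Mixing measures shows that $\{e^{-\tau}:\tau\in\mathcal D\}$ is convex, so $\mathcal D$ is an interval containing zero. Hence $\mathcal I_C$ is bounded if $\mathcal D$ is bounded, and equals $\mathbb R$ otherwise.

Suppose that $\beta_u=\sum_l\lambda_l(\alpha_l-\alpha_k)$ with $\lambda_l\ge0$, and put $\Lambda=\sum_l\lambda_l$. Then $(1+\Lambda)x_{1k}=x_{0k}+\sum_l\lambda_lx_{1l}$. For $\tau\in\mathcal D$, convexity gives

$$(1+\Lambda)\{\kappa(x_{1k})-\tau\}\le\kappa(x_{0k})+\sum_l\lambda_l\{\kappa(x_{1l})-\tau\},$$

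which bounds $\tau$ below. If $-\beta_u$ has such a representation, the identity $(1+\Lambda)x_{0k}=x_{1k}+\sum_l\lambda_lx_{0l}$ bounds $\tau$ above in the same way.

Conversely, suppose that $\sigma\beta_u\notin\mathcal C$ for some $\sigma\in\{-1,1\}$. For each $j$, Farkas' lemma gives $v_j$ with

$$\sigma\beta_u'v_j>0,\qquad(\alpha_k-\alpha_j)'v_j\le0\quad\text{for all }k.$$

Thus $\alpha_j$ is on the boundary of the hull, and so is a vertex. Adding to $v_j$ a small multiple of a vector that exposes this vertex makes the inequalities strict for $k\ne j$. Rescale so that $\beta_u'v_j=\sigma$.

Apply Lemma 3 with

$$n_{yk}=e^{\kappa(x_{yk})},\qquad h_T(k,j,i)=\exp\{(T+\sigma\ell_i)(\alpha_k-\alpha_j)'v_j\}.$$

Place mass $w_{ji}\exp\{-(T+\sigma\ell_i)\alpha_j'v_j\}$ at the point $(T+\sigma\ell_i)v_j$. The resulting measure integrates $e^{x_{yk}'u}$ to $e^{y\sigma T}n_{yk}$, and in particular has total mass one. Hence $-\sigma T\in\mathcal D$ for all large $T$.

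**Proof of (b).** The vertex condition in (a) holds almost surely. We use two standard facts.

- The Chernoff bound and Cramér's theorem give $\Pr(\chi_n^2\le n/e)\le e^{-n/(2e)}$ and $\Pr(\chi_n^2\le n/e)=e^{-n/(2e)+o(n)}$.
- For a compact convex set $H\subset\mathbb R^n$, let $w(H)$ be the average of $\max_{x\in H}v'x$ over unit vectors $v$. Urysohn's inequality states that the volume of $H$ is at most that of a ball of radius $w(H)$.

*Suppose that $g<1/(2e)$.* Put $n=V-1$ and $\zeta_k=\Pi\xi_k$. These are independent standard normal vectors in $\beta_u^\perp$. Let $H$ be their convex hull, and $H_k$ the hull with $\zeta_k$ removed. If $\beta_u\in\mathcal C$, projecting its representation shows that $\zeta_k\in H_k$ for some $k$.

The variable $w(H)$ has mean at most $\sqrt{2\log(K+1)}$. It is a 1-Lipschitz function of $(\zeta_0,\dots,\zeta_K)$, so its variance is at most one by the Gaussian Poincaré inequality. Hence, with probability tending to one,

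$$w(H_k)\le w(H)\le\sqrt{n/e}\quad\text{for all }k.$$

Among sets of a given volume, a centred ball has the largest standard Gaussian measure. Since $\zeta_k$ is independent of $H_k$, Urysohn's inequality gives

$$\sum_{k=0}^K\Pr\{\zeta_k\in H_k,\ w(H_k)\le\sqrt{n/e}\}\le(K+1)\Pr(\chi_n^2\le n/e)\to0.$$

Thus $\beta_u\notin\mathcal C$ with probability tending to one, and (a) gives $\mathcal I_C=\mathbb R$.

*Suppose that $g>1/(2e)$.* Split the $\xi_k$ into two groups whose sizes differ by at most one. With probability tending to one, the first group contains a point $x$ with $|x|^2\le V/e$. Condition on the first group and fix such a point. Every half-space containing $x$ has Gaussian measure at least

$$p=1-\Phi(\sqrt{V/e})=e^{-V/(2e)+o(V)},$$

where $\Phi$ is the standard normal distribution function.

Let the second group have $N$ points. If $x$ is not interior to their hull, then some $V$ of them span a hyperplane that separates $x$ from the remaining $N-V$. A union bound shows that this has probability at most $N^V(1-p)^{N-V}$. The bound tends to zero because $Np$ grows exponentially in $V$, whereas $V\log N=O(V^2)$.

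Hence, with probability tending to one, some $\alpha_k$ is interior to the hull of the loadings. Then $\mathcal C=\mathbb R^V$, and $\mathcal I_C$ is bounded by (a). ∎
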